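\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sv}{\mathbf{v}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Sample Complexity of\\
Stochastic Compositional Variance Reduced Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

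\begin{document}
\maketitle

\begin{abstract}
A theorem of Lin, Fan, Wang and Jordan states that the stochastic compositional
variance reduced gradient algorithm solves convex composition problems with $m$
inner and $n$ outer components using $O((m+n)\log(1/\epsilon)+1/\epsilon^3)$
samples. We give a short, self-contained proof with the same parameters and
numerical constants. It consists of one estimate of the gradient error and one
induction over the iterations. It needs no co-coercivity inequality, no tuned
step size schedule and no potential function that contracts between epochs.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{\x\in X}\ \Phi(\x)=F(\x)+r(\x),\qquad
F(\x)=\frac1n\sum_{i=1}^n f_i\Big(\frac1m\sum_{j=1}^m g_j(\x)\Big).
\end{equation}
The set $X\subseteq\R^d$ and the functions $F$ and $r$ are convex, while the
smooth components $f_i:\R^k\to\R$ and $g_j:X\to\R^k$ need not be. Policy
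evaluation and mean-variance portfolio selection take this form. Since the inner
average sits inside a nonlinear function, sampling it gives a biased gradient.

Stochastic gradient methods for compositions were developed by Wang, Fang and
Liu~\cite{WFL}, and variance reduced versions by Lian et al.~\cite{LWL} and Huo et
al.~\cite{HGLH}. For objectives that are merely convex, Lin, Fan, Wang and
Jordan~\cite{LFWJ} gave the bound $O((m+n)\log(1/\epsilon)+1/\epsilon^3)$ for an
algorithm called SCVRG; see also the earlier paper~\cite{LFW}. Xu and
Xu~\cite{XX} later lowered the exponent from $3$ to $2.5$ with a different
algorithm, which applies an accelerated method to a sequence of strongly convex
subproblems.

The simplest analysis of SCVRG that we know is that of~\cite{LFWJ}, which follows
the scheme of Allen-Zhu and Yuan~\cite{AY}. It shows that a four-term potential
halves in every epoch. To obtain this contraction, it bounds the variance by
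objective gaps and distances, and it cancels the bias against the increments of
a growing step size. We ask:
\begin{quote}
\textsf{\emph{Can the bound be proved without showing that each epoch makes
progress?}}
\end{quote}
It can. In a run of $T$ steps, the sampling error inflates a bound on the mean
square distance to a solution by a factor $1+O(1/T)$ per step. We let this
happen, since the total loss is a constant factor. The same induction bounds the
sum of all the expected objective gaps by a constant. The output averages at
least $T/2$ iterates, so its expected gap is $O(1/T)$. Table~\ref{tab} compares
the two arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the Two Proofs.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
 & Lin et al.~\cite{LFWJ} & This paper\\ \hline
Variance & co-coercivity of convexified components & Lipschitz bounds only\\ \hline
Bias & cancelled by step size increments & left to accumulate\\ \hline
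Epochs & four-term potential halves in each & not analyzed separately\\ \hline
Reference point & average of the previous epoch & any fixed average of past iterates\\ \hline
\end{tabular}
\end{table}

The tools have precedents. Bounding first the distance and then the gap is how
Schmidt, Le Roux and Bach~\cite{SLB} treat inexact proximal gradient methods.
Accepting a factor $1+O(1/T)$ per step is a discrete Gr\"onwall argument, used
for unbiased stochastic gradients by Khaled and Richt\'arik~\cite{KR} and, closest
to our setting, by Domke, Garrigos and Gower~\cite[Theorem~8]{DGG}; see~\cite{AMW}
for its history. The one-step inequality~\eqref{step} is standard, and the
splitting~\eqref{split1} of the error appears in~\cite{LFWJ}. Our contribution is
to show that these tools suffice for the biased estimator of SCVRG with its
moving reference point, and to separate bias from variance sharply enough to
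obtain the stated constants. No cited result is used in the proof.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:alg} recalls the
algorithm, and Section~\ref{sec:main} states and discusses the theorem. The
complete proof is in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We use $\|\cdot\|$ for the Euclidean norm of a vector and the
spectral norm of a matrix, and put $\rms{\xi}=(\E\|\xi\|^2)^{1/2}$ for a random
vector $\xi$. Let $g=\frac1m\sum_j g_j$, with Jacobian $\partial g$, and let
$F_i=f_i\circ g$. Thus $F=\frac1n\sum_iF_i$ and
$\nabla F_i(\x)=[\partial g(\x)]^\top\nabla f_i(g(\x))$.

\medskip\noindent
\textbf{Goal.} Let $\x^*$ minimize $\Phi$ over $X$. We seek a random point
$\widehat\x\in X$ with $\E[\Phi(\widehat\x)]\le\Phi(\x^*)+\epsilon$. Each
evaluation of one $g_j$, $\partial g_j$ or $\nabla f_i$ counts as one sample. The
assumptions are those used in~\cite{LFWJ}, except that $X$ may be unbounded.

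\begin{assumption}\label{as:convex}
The set $X$ is convex, $F$ is convex on $X$, and $r$ is closed and convex with
values in $\R\cup\{+\infty\}$. For every $\gamma>0$ we can evaluate
\[
\prox_r^\gamma(\x)=\argmin_{\z\in X}\Big\{r(\z)+\frac1{2\gamma}\|\z-\x\|^2\Big\}.
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $\ell_f$-Lipschitz and has norm at most $L_f$. On $X$, each
$\partial g_j$ is $\ell_g$-Lipschitz and has norm at most $L_g$.
\end{assumption}

As in the proof in~\cite{LFWJ}, the bounds on $\nabla f_i$ are needed only on a
set containing $g(X)$ and the estimates $\widehat\g$ defined below. Each $g_j$ is
$L_g$-Lipschitz on $X$. Changing one factor of $\nabla F_i$ at a time shows that
every $\nabla F_i$, and hence $\nabla F$, is Lipschitz on $X$ with constant
\[
\ell=L_f\ell_g+L_g^2\ell_f .
\]

\section{Algorithm}\label{sec:alg}

Given a point $\x\in X$ and a reference point $\y\in X$, SCVRG draws a list $\A$
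of $a$ indices from $\{1,\dots,m\}$ and a list $\B$ of $b$ indices from
$\{1,\dots,n\}$. All draws are uniform and independent. It then forms
\begin{equation}\label{est}
\begin{aligned}
\widehat\g&=g(\y)+\frac1a\sum_{j\in\A}\big(g_j(\x)-g_j(\y)\big),\\
Z&=\partial g(\y)+\frac1a\sum_{j\in\A}\big(\partial g_j(\x)-\partial g_j(\y)\big),\\
\sv&=\nabla F(\y)+\frac1b\sum_{i\in\B}\big(Z^\top\nabla f_i(\widehat\g)-\nabla F_i(\y)\big),
\end{aligned}
\end{equation}
and uses $\sv$ in place of $\nabla F(\x)$. Algorithm~\ref{alg} gives the method
with its iterates numbered consecutively across epochs.

\begin{algorithm}[ht]
\caption{SCVRG~\cite{LFWJ}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\x_0\in X$, $\eta>0$ and positive integers $k_0,S,a,b$.
\STATE Put $\tilde\x^0=\x_0$, $t=0$ and $T=2k_0(2^S-1)$, the total number of steps.
\FOR{$s=1,\dots,S$}
\STATE Evaluate $g$, $\partial g$ and $\nabla F$ at $\tilde\x^{s-1}$.
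\FOR{$k_02^s$ steps}
\STATE Put $\y_t=\tilde\x^{s-1}$ and form $\sv_t$ by~\eqref{est} at $(\x_t,\y_t)$ with fresh draws.
\STATE Put $\eta_{t+1}=\eta\sqrt{T/(2T-t-1)}$ and
$\x_{t+1}=\prox_r^{\eta_{t+1}}(\x_t-\eta_{t+1}\sv_t)$. Increase $t$ by one.
\ENDFOR
\STATE Let $\tilde\x^s$ be the average of the $k_02^s$ points from which these steps were taken.
\ENDFOR
\STATE \textbf{Output:} $\tilde\x^S$.
\end{algorithmic}
\end{algorithm}

The only property of the step sizes that we use is
\begin{equation}\label{steps}
\eta/\sqrt2\le\eta_t\le\eta\qquad(1\le t\le T).
\end{equation}

The pseudocode in~\cite{LFWJ} has an indexing slip. It runs one more epoch after
the output is formed, and it prints $T=k_0(2^S-1)$, half the number of steps, so
that the step size becomes undefined during the run. The intended range
is~\eqref{steps}: the proof in~\cite{LFWJ} uses $\eta_t\le\eta$, the range is
stated in~\cite[Section~3.2]{LFW}, and $T$ is the total number of steps in the
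original schedule of~\cite[Section~7]{AY}. With the value $k_0=10$
of~\cite{LFWJ}, one can either correct $T$, as above, or keep the printed $T$ and
use epochs of lengths $10,20,40,\dots$. The second repair is
Algorithm~\ref{alg} with $k_0=5$. We cover both.

\section{Sample Complexity}\label{sec:main}

The main theorem of~\cite{LFWJ} is the following.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:convex} and~\ref{as:smooth} hold, and let
$D_\x,D_\Phi>0$ satisfy $\|\x_0-\x^*\|\le D_\x$ and
$\Phi(\x_0)-\Phi(\x^*)\le D_\Phi$. Put $M=6D_\Phi+15\ell D_\x^2$ and let
$0<\epsilon\le M$. Run Algorithm~\ref{alg} with $k_0=10$ (or $k_0=5$) and
\[
S=\Big\lfloor\log_2\frac M\epsilon\Big\rfloor+1,\qquad
\eta=\frac{D_\x^2}{10D_\Phi+25\ell D_\x^2},\qquad
a\ge\frac{1620\,\ell^2D_\x^4}{\epsilon^2},\qquad
b\ge\frac{810\,\ell^2D_\x^4}{\epsilon^2}.
\]
Then $\E[\Phi(\tilde\x^S)]\le\Phi(\x^*)+\epsilon$, and the number of samples is
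at most
\[
S(2m+n)+\frac{40M}{\epsilon}(4a+2b).
\]
For $a$ and $b$ of the order of their lower bounds, this is
$O((m+n)\log(1/\epsilon)+1/\epsilon^3)$.
\end{theorem}

The condition $\epsilon\le M$ just says that $S\ge1$. For larger $\epsilon$, the
point $\x_0$ is already accurate enough.

\begin{remark}
The proof uses only that $\y_t$ is a convex combination of $\x_0,\dots,\x_t$ with
deterministic weights. In particular, the accuracy guarantee is unchanged if
$\y_t=\x_0$ for all $t$. That variant makes one full pass over the data and uses
$O(m+n+1/\epsilon^3)$ samples.
\end{remark}

\begin{remark}
The proof also settles two details in~\cite{LFWJ}. The argument there uses
$a\ge2/\beta^2$ and $b\ge1/\beta^2$ with $\beta=\epsilon/(90\ell D_\x^2)$, which
is ten times the stated batch sizes. It also applies additivity of variance to
Jacobians, which is valid for the Frobenius norm but not for the spectral norm.
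We apply additivity only to vectors, and obtain the stated batch sizes under the
spectral norm.
\end{remark}

\section{Conclusions}

With batches of order $1/\epsilon^2$, SCVRG is a proximal gradient method whose
errors cost only a constant factor over $O(1/\epsilon)$ steps. This accounts for
its sample complexity. The argument does not exploit the convergence of the
reference points, so it does not measure what is gained by refreshing them when
the batches are small.

\section*{Appendix}

If $\xi_1,\dots,\xi_N$ are independent, identically distributed random vectors of
norm at most $c$, then their variances add, and so
\begin{equation}\label{mean}
\Big\|\frac1N\sum_{i=1}^N\xi_i-\E\xi_1\Big\|_{L^2}\le\frac c{\sqrt N}.
\end{equation}

\begin{lemma}\label{lem:error}
Fix $\x,\y\in X$ and put $\rho=\|\x-\y\|$. The error $\e=\sv-\nabla F(\x)$ of the
estimator~\eqref{est} satisfies
\[
\|\E\e\|\le\frac{\ell\rho}{\sqrt a},\qquad
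\rms{\e}\le\frac{3\ell\rho}{\sqrt a}+\frac{\ell\rho}{\sqrt b}.
\]
\end{lemma}

\begin{proof}
Put $J=\partial g(\x)$, $\p=\frac1b\sum_{i\in\B}\nabla f_i(g(\x))$,
$\widehat\p=\frac1b\sum_{i\in\B}\nabla f_i(\widehat\g)$ and
\[
\e_0=\frac1b\sum_{i\in\B}\big(\nabla F_i(\x)-\nabla F_i(\y)\big)
-\big(\nabla F(\x)-\nabla F(\y)\big).
\]
Each of $\e_0$, $\widehat\g-g(\x)$ and $Z-J$ is a sample mean of increments from
$\y$ to $\x$, minus its expectation. Hence $\E\e_0=0$, and for any fixed vector
$\w$, inequality~\eqref{mean} gives
\[
\rms{\e_0}\le\frac{\ell\rho}{\sqrt b},\qquad
\rms{\widehat\p-\p}\le\ell_f\rms{\widehat\g-g(\x)}\le\frac{\ell_fL_g\rho}{\sqrt a},\qquad
\rms{(Z-J)\w}\le\frac{\ell_g\rho\|\w\|}{\sqrt a}.
\]
The last bound holds for $(Z-J)^\top$ for the same reason. Now write
$\e=\e_0+Z^\top\widehat\p-J^\top\p$ in two ways:
\begin{align}
\e&=\e_0+(Z-J)^\top\widehat\p+J^\top(\widehat\p-\p)\label{split1}\\
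  &=\e_0+(Z-J)^\top\p+Z^\top(\widehat\p-\p).\label{split2}
\end{align}
Since $\|\widehat\p\|\le L_f$ and $\|J\|\le L_g$, identity~\eqref{split1} gives,
for every fixed unit vector $\w$,
\[
\langle\w,\E\e\rangle\le L_f\,\E\|(Z-J)\w\|+L_g\,\E\|\widehat\p-\p\|
\le\frac{\ell\rho}{\sqrt a}.
\]
This is the first claim. In~\eqref{split2}, the vector $\p$ is independent of
$Z$, so we may condition on it in the middle term. Since $\|\p\|\le L_f$ and
$\|Z\|\le3L_g$,
\[
\rms{\e}\le\frac{\ell\rho}{\sqrt b}+\frac{(L_f\ell_g+3L_g^2\ell_f)\rho}{\sqrt a},
\]
which implies the second claim.
\end{proof}

Write $\delta_t=\E[\Phi(\x_t)]-\Phi(\x^*)\ge0$.

\begin{lemma}\label{lem:growth}
Suppose that $\eta\ell\le1/6$, $\eta\ell/\sqrt a\le h$ and
$\eta\ell/\sqrt b\le2h$, and put $\theta=4h(1+30h)$. Then
\begin{equation}\label{growth}
\E\|\x_t-\x^*\|^2+2\sum_{u=1}^t\eta_u\delta_u\le(1+\theta)^tD_\x^2
\qquad(0\le t\le T).
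\end{equation}
\end{lemma}

\begin{proof}
The case $t=0$ is the definition of $D_\x$. Assume~\eqref{growth} at times
$0,\dots,t$, and put $R^2=(1+\theta)^tD_\x^2$. Then $\x_0,\dots,\x_t$ lie within
$L^2$ distance $R$ of $\x^*$, and so does their convex combination $\y_t$. Hence
\begin{equation}\label{ball}
\rms{\x_t-\x^*}\le R,\qquad\rms{\x_t-\y_t}\le2R.
\end{equation}

Abbreviate $\x=\x_t$, $\x^+=\x_{t+1}$, $\gamma=\eta_{t+1}\le\eta$ and
$\e=\sv_t-\nabla F(\x)$. The point $\x^+$ minimizes the $2$-strongly convex
function $\psi(\z)=2\gamma(r(\z)+\langle\sv_t,\z\rangle)+\|\z-\x\|^2$ over $X$,
and $F$ is convex with $\ell$-Lipschitz gradient. Therefore
\begin{align*}
\psi(\x^+)+\|\x^+-\x^*\|^2&\le\psi(\x^*),\\
F(\x^+)-F(\x^*)&\le\langle\nabla F(\x),\x^+-\x^*\rangle+\tfrac\ell2\|\x^+-\x\|^2.
\end{align*}
Add $2\gamma$ times the second inequality to the first. Then use
$\gamma\ell\le\frac16$ and
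$-2\gamma\langle\e,\x^+-\x\rangle\le\frac65\gamma^2\|\e\|^2+\frac56\|\x^+-\x\|^2$
to get
\begin{align}
&\|\x^+-\x^*\|^2-\|\x-\x^*\|^2+2\gamma\big(\Phi(\x^+)-\Phi(\x^*)\big)\notag\\
&\qquad\le-2\gamma\langle\e,\x^+-\x^*\rangle-(1-\gamma\ell)\|\x^+-\x\|^2\notag\\
&\qquad\le-2\gamma\langle\e,\x-\x^*\rangle+\tfrac65\gamma^2\|\e\|^2.\label{step}
\end{align}
Apply Lemma~\ref{lem:error} conditionally on the earlier draws, and then
Cauchy--Schwarz and~\eqref{ball}. The expectation of the last line is at most
\[
2h\,\E\big[\|\x_t-\y_t\|\,\|\x_t-\x^*\|\big]+\tfrac65(5h)^2\,\E\|\x_t-\y_t\|^2
\le4hR^2+120h^2R^2=\theta R^2.
\]
So the left side of~\eqref{growth} grows by at most $\theta R^2$ from time $t$ to
time $t+1$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $K=k_02^S$ be the length of the last epoch, so that $T=2K(1-2^{-S})$. The
parameters satisfy $M<2^S\epsilon\le2M$, $\eta=3D_\x^2/(5M)$ and
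$\eta\ell\le1/25$. Put
\[
h=\frac{\eta\epsilon}{40D_\x^2}=\frac{3\epsilon}{200M},\qquad
\tau=40hK=\frac{3k_0}{5}\cdot\frac{2^S\epsilon}{M}\in[3,12].
\]
Lemma~\ref{lem:growth} applies because $1620\ge40^2$ and $810\ge20^2$. Since
$30h\le\epsilon/(2M)\le2^{-S}$,
\[
\theta T\le8hK(1+2^{-S})(1-2^{-S})\le\tau/5,
\qquad\text{so}\qquad(1+\theta)^T\le\exp(\tau/5)\le\tau.
\]
The last inequality holds on $[3,12]$ by convexity, as $\exp(0.6)<3$ and
$\exp(2.4)<12$. Now~\eqref{steps} and~\eqref{growth} give
\[
\sqrt2\,\eta\sum_{t=1}^T\delta_t\le\tau D_\x^2=\eta K\epsilon .
\]
Also $\delta_0\le M/6\le K\epsilon/30$. The output is the average of $K$
consecutive iterates and every $\delta_t$ is nonnegative, so the convexity of
$\Phi$ yields
\[
\E[\Phi(\tilde\x^S)]-\Phi(\x^*)\le\frac1K\sum_{t=0}^T\delta_t
\le\frac\epsilon{30}+\frac\epsilon{\sqrt2}<\epsilon .
\]
Finally, each of the $S$ reference points costs $2m+n$ samples, and each of the
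$T\le2K\le40M/\epsilon$ steps costs at most $4a+2b$.
\end{proof}

\end{document}
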